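# Piquantε Revisited: A Short Proof for Private Quantiles in the Two-Server Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Two non-colluding servers can estimate many quantiles with the accuracy of central differential privacy (DP), even if one of them is malicious. Keller, Imola, Boninsegna, Pagh and Roy Chowdhury obtained this result with Piquantε. Their analysis combines guarantees for three separate phases with imported theorems about randomly shifted slices of the data.

We give a short, self-contained proof. The utility theorem for Piquantε follows from one identity: a padded bucket is the whole dataset, clipped and re-indexed. We then show that privacy, malicious security and the bound on secure comparisons can be attained at the same accuracy with one phase and no dummy records. The privacy proof translates the noise by a single fixed vector.

## 1 Introduction

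Medians and percentiles are often computed over values that their owners wish to keep secret. A trusted curator can release $m$ well-separated quantiles of $n$ points in an ordered domain $D$ under $(\varepsilon,\delta)$-DP, with failure probability $O(\beta)$ and rank error

$$O\left(\frac{\log(m|D|/\beta)}{\varepsilon}+\frac{\log m\,\log(m/\beta)}{\varepsilon}\right). \tag{1}$$

This is due to Imola et al. [12]. When clients randomize their own values instead, the error grows like $\sqrt n$.

Keller et al. [14] reach (1) with two untrusted servers. Their mechanism spends a budget $\varepsilon_1$ on rough bucket boundaries, $\varepsilon_2$ on noisy bucket sizes, and $\varepsilon_3$ on estimates inside the buckets. Their main theorem [14, Thm. 5.6] says that this pipeline retains the central error. Companion theorems give privacy, security and the number of secure comparisons.

**Our Contributions.** We derive two results from the same two elementary lemmas.

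- Theorem 5.3 is the main theorem of [14], for their functionality and with their failure probability $6\beta$. Section 5.2 records how we read the details that [14] leaves open.
- Corollary 6.3 is the end-to-end result: a maliciously secure, private protocol with error (1), in which each client submits its input once. The protocol is simpler than Piquantε and has the same comparison complexity. Its error is independent of $\delta$ even against an active server.

No lemma of [12] or [14] is used. Beyond standard cryptographic primitives, we cite only two classical tail inequalities and linear-time selection. We do not re-prove the privacy or security of the original three-phase protocol, since Corollary 6.3 replaces it.

## 2 Background

Throughout, $D=\{1,\dots,d\}$ and $\beta,\delta\in(0,1/6)$. Privacy budgets are $O(1)$, and we take them to be at most $10$. This number only absorbs rounding: for a larger constant, add $5$ to the right side of (3) and $2/k$ to $\alpha_1$ below. Put

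$$L=\lfloor\log_2m\rfloor+2,\qquad h_\varepsilon=\Big\lceil\frac{12}{\varepsilon}\ln\frac{m|D|}{\beta}\Big\rceil,\qquad T_\varepsilon(\gamma)=\frac{16L}{\varepsilon}\ln\frac{2m}{\gamma}.$$

Then $2m+1<2^L\le4m$. The factor $\log m$ in [14] is the depth of a binary tree, and we read it as $L$, which remains positive at $m=1$.

### 2.1 Cryptographic Primitives

As in [14], we treat the basic operations on authenticated secret shares [7] and the secret shuffle [18] as ideal. A black box stores the clients' inputs, which lie in $D$. When both servers ask, it adds, multiplies, compares or truncates stored integers, draws random bits, shuffles records, or opens a value.

In this hybrid model an adversary can choose the corrupted inputs, see the opened values, and abort. A protocol *securely computes* a functionality if a simulator with access only to that functionality reproduces the joint distribution of the adversary's view and the honest output.

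### 2.2 Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X')\in E]\le e^\varepsilon\Pr[\mathcal M(X)\in E]+\delta$ for every event $E$ and all $X,X'$ that differ in one entry. A protocol is *computationally DP* if it securely computes a DP functionality.

**Exponential Mechanism [16].** Let $h=h_\varepsilon$, and let $S=(s_1\le\dots\le s_{2h+1})$ lie in an interval $I\subseteq D$. The mechanism $\mathsf{EM}_\varepsilon(S)$ returns $z\in I$ with probability proportional to $\exp(\varepsilon\,\mathrm{dep}_S(z)/12)$, where

$$\mathrm{dep}_S(z)=\min\big\{\#\{j:s_j\le z\},\ \#\{j:s_j\ge z\},\ h+1\big\}$$

is the usual depth score for a median.

**Lemma 2.1.** *(i) The output lies in $[s_1,s_{2h+1}]$ with probability at least $1-\beta/m$. (ii) If $|\mathrm{dep}_S-\mathrm{dep}_{S'}|\le1$ everywhere, the output probabilities for $S$ and $S'$ agree within a factor $e^{\varepsilon/6}$.*

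**Continual Counting [5, 8].** Give each dyadic proper subinterval of $[1,2^L]$ an independent integer $\nu$ with $\Pr[\nu=j]\propto e^{-\varepsilon|j|/(2L)}$. For $i<2^L$, let $\eta_i$ be the sum of the at most $L$ variables in the binary decomposition of $[1,i]$. We write $\boldsymbol\eta\sim\mathsf{CC}_\varepsilon$ and keep as many coordinates as we need.

**Lemma 2.2.** *Let $\boldsymbol\eta,\boldsymbol\eta'\sim\mathsf{CC}_{\varepsilon/2}$ be independent.*

*(i) If $\boldsymbol\sigma$ or $-\boldsymbol\sigma$ is the indicator of an interval of indices, then $\Pr[\boldsymbol\eta=\mathbf y]\le e^{\varepsilon/2}\Pr[\boldsymbol\eta=\mathbf y+\boldsymbol\sigma]$ for all $\mathbf y$.*

*(ii) Each of $|\eta_i|$ and $|\eta_i\pm\eta'_i|$ is at least $T_\varepsilon(\gamma)$ with probability at most $2\gamma^2/m$. This remains true if both vectors are first clipped to the same symmetric interval.*

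Both lemmas are standard. App. A proves them with these constants.

## 3 Problem Statement

**Notations.** We write a dataset in sorted order, $x_1\le\dots\le x_n$. Positions before the start of a list hold the left end of its domain, and positions after its end hold the right end. The *slice* centered at $c\in\mathbb Z$ is $X[c]=(x_{c-h},\dots,x_{c+h})$. Let $\mathrm{rank}_X(z)$ count the entries of $X$ that are at most $z$, and let $\mathrm{err}_{X,q}(z)=|qn-\mathrm{rank}_X(z)|$.

**Setting.** Each client holds one entry, and the targets are $0<q_1<\dots<q_m<1$. Following [14], we assume distinct entries for utility, but not for privacy or security. For $r=\lceil qn\rceil$ and an integer $t\ge0$, distinctness gives

$$x_{r-t}\le v\le x_{r+t}\quad\Longrightarrow\quad\mathrm{err}_{X,q}(v)\le t+1. \tag{2}$$

We also adopt the gap assumption of [14]:

$$n(q_{i+1}-q_i)\ge\frac{24}{\varepsilon}\ln\frac{m|D|}{\beta}+\frac{48L}{\varepsilon}\ln\frac{2m}{\delta}. \tag{3}$$

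**Threat Model.** The adversary actively controls one of the two servers and any set of clients. Accuracy refers to the dataset that is actually submitted.

## 4 Technical Overview

### 4.1 Existing Approach

The analysis in [14] has three sources of complexity.

- The utility proof passes between global ranks and ranks in padded buckets. It uses an imported slicing theorem, a theorem on noisy prefix sums, and a lemma showing that the renormalized quantiles are approximately valid.
- Privacy of slicing is imported from [12]. That proof builds noise-dependent injections, one for insertions and one for deletions, and composes them.
- Bucket boundaries are published. They must therefore be private, bucket sizes must be hidden by dummies, and each server's dummies must be verified.

### 4.2 Key Ideas

**1. View a bucket as the clipped dataset.** The dummies sit at the left end of their bucket, exactly where clipping would put the smaller data points. A padded bucket is thus a clipped, re-indexed copy of $X$. The bucket sizes cancel from the requested index, and clipping can only move a point toward the true quantile.

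**2. Align the noise before drawing it.** Except with small probability, each slice stays in a public window, and the windows are disjoint. Changing one entry shifts an interval of sorted positions by one. At most two windows contain an end of this interval, and one fixed translation of the noise matches the slices in all the others.

**3. Keep the boundaries secret.** After a shuffle, the relative order of the records is a uniform permutation, whatever the data are. If the boundaries are secret-shared sample records, then bucket sizes depend only on this permutation. They need neither noise nor dummies.

## 5 Ideal Functionalities

### 5.1 Slicing

We begin with the slicing mechanism of [12], in the form we need.

> **Ideal Functionality $\mathcal F_{\mathsf{Slice}}$**
>
> Let $h=h_\varepsilon$, $w=\lceil T_\varepsilon(\delta)\rceil$ and $r_i=\lceil q_in\rceil$.
>
> 1. Draw $\boldsymbol\eta\sim\mathsf{CC}_{\varepsilon/2}$, and let $\bar\eta_i$ be $\eta_i$ clipped to $[-w,w]$.
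> 2. Independently for $i\in[m]$, draw $v_i\leftarrow\mathsf{EM}_\varepsilon(X[r_i+\bar\eta_i])$.
> 3. Show $V=(v_1,\dots,v_m)$ to the adversary, and output $V$ unless it aborts.

The $i$th slice uses only positions in the *window* $W_i=[r_i-w-h,\ r_i+w+h]$. The windows are disjoint. Indeed, (3) gives $r_{i+1}-r_i-2(w+h)>T_\varepsilon(\delta)-5>0$.

**Privacy Analysis.** App. B.1 proves the following by the second idea.

**Theorem 5.1.** *$\mathcal F_{\mathsf{Slice}}$ is $(\varepsilon,\delta/2)$-DP.*

**Utility Analysis.** It is enough that each estimate lies within its slice (App. C.1).

**Theorem 5.2.** *With probability at least $1-2\beta$, all estimates of $\mathcal F_{\mathsf{Slice}}$ satisfy $\mathrm{err}_{X,q_i}(v_i)\le h_\varepsilon+T_\varepsilon(\beta)+1$.*

### 5.2 Putting It All Together

We now restate the functionality of [14]. To *estimate position $p$* of a list $Y$ with budget $\varepsilon$ is to return $\mathsf{EM}_\varepsilon(Y[\lfloor p\rfloor+\Delta])$. The shifts $\Delta$ used on one list are the coordinates of the difference of two independent $\mathsf{CC}_{\varepsilon/2}$ vectors, each clipped to $\pm\lfloor\frac{12L}{\varepsilon}\ln\frac{2m}{\delta}\rfloor$.

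> **Ideal Functionality $\mathcal F_{\mathsf{Piquant}\varepsilon}$ [14]**
>
> Let $k=\lceil(nm)^{2/3}(2\ln\frac2\beta)^{1/3}\rceil$, $\tau=\lceil\frac{6L}{\varepsilon_2}\ln\frac{2m}\delta\rceil$ and $\alpha=\alpha_1+\alpha_2$, where
> $$\alpha_1=\frac{12\ln(m|D|/\beta)+24L\ln(2m/\beta)}{k\varepsilon_1},\qquad\alpha_2=\sqrt{\frac{\ln(2/\beta)}{2k}}.$$
> Cut the targets into groups $Q_1,\dots,Q_\ell$ at every gap of at least $4\alpha_1+2\alpha_2$.
>
> 1. Draw a sample $Y$ of $k$ entries of $X$. With budget $\varepsilon_1$, estimate its positions $(\min Q_i-\alpha)k$ and $(\max Q_i+\alpha)k$. Call the results $v'_{2i-1}$ and $v'_{2i}$, and set $v'_0=1$, $v'_{2\ell+1}=d+1$.
> 2. Pad $B_j=\{x\in X:v'_{j-1}\le x<v'_j\}$ with $g_j\ge0$ copies of $v'_{j-1}$, where $g_1+\dots+g_j=4\tau j+\xi_j$. Here $\boldsymbol\xi$ is the sum of two independent $\mathsf{CC}_{\varepsilon_2}$ vectors, each clipped to $\pm\tau$. Let $cnt_j=|B_j|+g_j$.
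> 3. For $q\in Q_i$, clip $p=qn+8\tau i-\sum_{j<2i}cnt_j$ to $[0,cnt_{2i}]$. With budget $\varepsilon_3$, estimate this position of the padded bucket $B_{2i}$, and output the result.

One vector in each pair comes from the adversary. A passive adversary draws it correctly. An active one may send any integer vector in the clipping range, or cause a halt.

**Note.** Some details are left open in [14]. As in their proof, the sample is i.i.d., $m$ means the total number of targets in every call, and a bucket's domain is the interval between its boundaries. Out-of-range positions are read as in Sec. 3.

A rule for ties is also needed, because the printed weights are flat on a slice made entirely of dummies. We use depth, which equals their score up to an additive constant away from the points of the slice. The proof below uses only Lemma 2.1(i), which also holds for their score when the points are distinct.

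**Utility Analysis.** The following is the main theorem of [14]. Its proof is in App. C.2.

**Theorem 5.3.** *Let the adversary be passive. For every dataset $X$, with probability at least $1-6\beta$, all estimates of $\mathcal F_{\mathsf{Piquant}\varepsilon}$ satisfy*

$$\mathrm{err}_{X,q_i}(v_i)\le h_{\varepsilon_3}+T_{\varepsilon_3}(\beta)+T_{2\varepsilon_2}(\beta)+3=O\left(\frac{\log(m|D|/\beta)}{\varepsilon_3}+\frac{\log m\,\log(m/\beta)}{\min(\varepsilon_2,\varepsilon_3)}\right).$$

*If the adversary is active and $\delta\ge2\beta$, then with the same probability the run halts or meets the same asymptotic bound.*

The condition in the active case reflects the functionality itself. A server can displace every final slice by about $\frac{12L}{\varepsilon_3}\ln\frac{2m}\delta$, which is unbounded as $\delta\to0$. The next section removes this ability.

## 6 Protocols

### 6.1 Secure Slicing

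We implement $\mathcal F_{\mathsf{Slice}}$ directly. Let $k$ be as above, and let $s=\sqrt{k\ln(8m/\beta)}$. For a window $W_i$, write $[f,f']=W_i\cap[1,n]$.

> **Protocol $\Pi$**
>
> 1. Attach the key $nx+j$ to the value $x$ of client $j\in[n]$. Shuffle the records.
> 2. Locate the windows, opening only the outcomes of comparisons between keys.
>    - (a) For each window, select from the first $k$ records those of sample ranks $\lfloor kf/n-s\rfloor$ and $\lceil kf'/n+s\rceil$, where they exist. These are the *splitters*.
>    - (b) By binary search, place every record in a cell between consecutive splitters. The cell sizes show which cells meet each window.
>    - (c) Within those cells, select the records of global ranks $f$ and $f'$, and sort the records between them.
>
>    If $k\ge n$, select all window ends from the whole dataset instead, and sort the windows.
> 3. Run Steps 1 and 2 of $\mathcal F_{\mathsf{Slice}}$ inside the black box, and open $V$.

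**Sampling.** To draw an index with weights $p_1,\dots,p_t$, draw a uniform $\kappa$-bit integer $U$ and compare $U\sum_jp_j$ with $2^\kappa$ times each prefix sum. We draw in this way the $m$ tree variables that enter $\eta_1,\dots,\eta_m$, each restricted to a range $[-R,R]$. The $2w+1$ secret bits $\mathbf 1[\bar\eta_i=j]$ then extract the $i$th slice from its window by multiplication.

For $\mathsf{EM}$ we adapt the interval sampling of [17]. The points of depth at least $j$ form the interval $J_j=[s_j,s_{2h+2-j}]$ for $1\le j\le h+1$, and $J_0=D$. Put $c_0=1$ and $c_j=e^{\varepsilon j/12}-e^{\varepsilon(j-1)/12}$. Then

$$e^{\varepsilon\,\mathrm{dep}_S(z)/12}=\sum_{j=0}^{h+1}c_j\mathbf 1[z\in J_j].$$

We therefore draw $j$ with weight $c_j|J_j|$ and return $\min J_j+\lfloor U|J_j|/2^\kappa\rfloor$ for a fresh $U$. The $c_j$ are public, so no secure exponentiation occurs.

Let $\theta=\min\{\beta,\ \delta/(2+2e^\varepsilon)\}$, and round the public weights to $\kappa$ binary places. Suitable choices $R=O(\frac L\varepsilon\log\frac m\theta)$ and $\kappa=O(\log\frac{m|D|}{\varepsilon\theta})$ make the total variation error at most $\theta$ on every input. Write $\widetilde{\mathcal F}$ for this finite-precision version of $\mathcal F_{\mathsf{Slice}}$.

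### 6.2 Security Analysis

The simulator only has to draw a random permutation (App. B.2).

**Theorem 6.1.** *In the hybrid model of Sec. 2.1, $\Pi$ securely computes $\widetilde{\mathcal F}$ against an active adversary that controls one server and any set of clients.*

### 6.3 Runtime Analysis

**Theorem 6.2.** *With probability at least $1-\beta$, the number of secure comparisons in $\Pi$ is at most*

$$n\lceil\log_2(2m+1)\rceil+O\big(k\log(2m)+m(w+h)\log n\big).$$

The proof is in App. C.3. This is the count of [14, Thm. 6.5], which writes the same binary search as $n\log(2m)$ and drops the last term in its proof as lower order.

An error of $\theta$ in total variation adds at most $(1+e^\varepsilon)\theta\le\delta/2$ to the additive privacy parameter, and at most $\beta$ to the failure probability. Theorems 5.1, 5.2 and 6.1 therefore give the end-to-end result.

**Corollary 6.3.** *Under (3), $\Pi$ is $(\varepsilon,\delta)$-computationally DP against an active adversary that controls one server and any set of clients. With probability at least $1-3\beta$, it aborts or all its estimates have error (1). Its comparison count is given by Theorem 6.2.*

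## 7 Related Work

**Private quantile estimation.** Running an interior-point algorithm on slices with noisy ends goes back to Bun et al. [4]. Cohen et al. [6] develop this approach and remark that it is easier when the order is fixed. Kaplan et al. [13] estimate quantiles recursively. The mechanism $\mathcal F_{\mathsf{Slice}}$, and the idea of hiding a shift of slices with continual counting, are from [12]. Our change to their proof is to choose the shift from the public windows, which removes the injections. The bracketing step in App. C.2 follows [14].

**Distributed DP and secure selection.** Böhler and Kerschbaum [3] compute a private median between two parties, and Agarwal et al. [1] study semi-honest sorting and selection. Opening comparisons after a shuffle is the technique of Hamada et al. [10], which [14] already uses for sorting. Step 2 of $\Pi$ is the sampling scheme of Floyd and Rivest [9]. Our observation is that these two tools make the private intermediate statistics of [14] unnecessary.

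## 8 Conclusion

The accuracy of Piquantε follows from a clipping identity, and the privacy of slicing follows from a translation. Keeping the bucket boundaries secret then gives the full two-server guarantee in one phase. Unlike [14], our protocol samples its $m$ noise variables jointly, which can be done before the inputs arrive. We have not implemented it and make no claim about its running time in practice.

## A Omitted Details from the Background

*Proof of Lemma 2.1.* Points outside $[s_1,s_{2h+1}]$ have depth $0$, while $s_{h+1}$ has depth $h+1$. The failure probability is therefore at most $|D|e^{-\varepsilon h/12}\le\beta/m$. In (ii), each weight and the total weight change by a factor of at most $e^{\varepsilon/12}$. ∎

*Proof of Lemma 2.2.* (i) Add $1$ to the $L$ variables whose intervals contain $s$, and subtract $1$ from the $L$ variables whose intervals contain $t+1$. This adds the indicator of $[s,t]$ to $\boldsymbol\eta$. It is a translation of $\ell_1$-norm at most $2L$, so it changes probabilities by a factor of at most $e^{\varepsilon/2}$ in either direction.

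(ii) For $\rho=e^{-\varepsilon/(8L)}$, summing geometric series gives $\mathbb E\rho^{\pm\nu}=(1+\rho)^2/(1+\rho+\rho^2)\le4/3$. Each quantity in question is a signed sum of at most $2L$ independent variables, and $(4/3)^{2L}\le2^L\le4m$. Markov's inequality bounds the two tails by $8m\rho^{T_\varepsilon(\gamma)}=2\gamma^2/m$. Symmetric clipping is odd and $1$-Lipschitz, so it increases none of the absolute values. ∎

The noise in [14] is obtained by rounding sums of continuous Laplace variables. These obey the same bound $4/3$, and rounding changes $\eta_i\pm\eta_i'$ by at most $1$. This affects only the additive constant in Theorem 5.3.

## B Privacy Proofs

### B.1 Proof of Theorem 5.1

Fix the corrupted inputs. The decision to abort is post-processing, so it suffices to consider $V$.

Suppose that $X'$ arises from $X$ by raising one entry, which moves from sorted position $s$ to position $t\ge s$. Then

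$$x'_j=x_j\ \text{ for }j\notin[s,t],\qquad x'_j=x_{j+1}\ \text{ for }s\le j<t,\qquad x_j\le x'_j\le x_{j+1}\ \text{ for all }j.$$

Put $\sigma_i=1$ if $W_i\subseteq[s,t)$, and $\sigma_i=0$ otherwise. The vector $\boldsymbol\sigma$ is the indicator of an interval, and it does not depend on the noise.

For $\|\mathbf y\|_\infty<w$, compare the run on $X'$ with noise $\mathbf y$ to the run on $X$ with noise $\mathbf y+\boldsymbol\sigma$. Clipping changes neither vector. If $W_i$ lies in $[s,t)$ or misses $[s,t]$, the two runs use the same $i$th slice.

Every other window contains $s$ or $t$, so there are at most two. For these, the inequalities $x_j\le x'_j\le x_{j+1}$ show that the counts defining depth differ by at most one between the two slices.

Let $P_X(\mathbf y)$ be the probability of an event $E$ on input $X$, given noise $\mathbf y$. Lemma 2.1(ii) yields $P_{X'}(\mathbf y)\le e^{\varepsilon/3}P_X(\mathbf y+\boldsymbol\sigma)$. By both parts of Lemma 2.2,

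$$\begin{aligned}\Pr_{X'}[E]&\le2\delta^2+\sum_{\|\mathbf y\|_\infty<w}\Pr[\boldsymbol\eta=\mathbf y]\,P_{X'}(\mathbf y)\\&\le\frac\delta2+e^{\varepsilon}\sum_{\mathbf y}\Pr[\boldsymbol\eta=\mathbf y+\boldsymbol\sigma]\,P_X(\mathbf y+\boldsymbol\sigma)=\frac\delta2+e^\varepsilon\Pr_X[E].\end{aligned}$$

Lowering an entry is the mirror image, with shifts of $-1$. ∎

### B.2 Proof of Theorem 6.1

The keys are distinct for every input. After the shuffle, their relative order is therefore a uniform permutation $\pi$, independent of $X$. Everything opened in Step 2 is a function of $\pi$. The values in the windows are a function of $X$, so given $X$ and $\pi$, the vector $V$ is distributed as $\widetilde{\mathcal F}(X)$.

The simulator forwards the corrupted inputs to $\widetilde{\mathcal F}$. It draws its own $\pi$, answers the comparisons of Step 2 from it, and opens the vector returned by $\widetilde{\mathcal F}$. It also forwards any abort. The real and simulated executions have the same distribution. ∎

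## C Utility and Runtime Proofs

### C.1 Proof of Theorem 5.2

Except with probability $\beta+2\beta^2\le2\beta$, every $v_i$ lies between the ends of its slice and every $|\bar\eta_i|$ is below $T_\varepsilon(\beta)$. Apply (2) with $t=h+|\bar\eta_i|$. ∎

### C.2 Proof of Theorem 5.3

The Dvoretzky–Kiefer–Wolfowitz inequality [15] states that the empirical distribution function $F_k$ of $k$ i.i.d. draws from $F$ satisfies $\Pr[\sup_z|F_k(z)-F(z)|>t]\le2e^{-2kt^2}$. By this inequality and Lemmas 2.1 and 2.2, the following all hold except with probability $\beta+3\beta+8\beta^2\le6\beta$.

- For all $z$, $|\mathrm{rank}_Y(z)/k-\mathrm{rank}_X(z)/n|\le\alpha_2$.
- Each of the at most $3m$ calls to $\mathsf{EM}$ returns a point between the ends of its slice.
- The shifts of Step 1, the values $\xi_{2i}$, and the shifts of Step 3 are bounded in absolute value by $T_{\varepsilon_1}(\beta)$, $T_{2\varepsilon_2}(\beta)$ and $T_{\varepsilon_3}(\beta)$, respectively. There are at most $4m$ of these numbers.

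The rest is deterministic. Fix $q\in Q_i$, and put $r=\lceil qn\rceil$, $a=v'_{2i-1}$ and $b=v'_{2i}$.

**The boundaries bracket $x_r$.** Since $\frac{8L}{\varepsilon_1}\ln\frac{2m}\beta>3$, each shift of Step 1 satisfies $h_{\varepsilon_1}+|\Delta|+1\le\alpha_1k$. Each slice of Step 1 thus stays within $\alpha_1k$ of its requested position. These positions are at least $2\alpha_1k$ apart, so the boundaries are nondecreasing.

The slice for $a$ uses positions at most $(q-\alpha_2)k\le\mathrm{rank}_Y(x_r)$. The slice for $b$ uses positions at least $(q+\alpha_2)k>\mathrm{rank}_Y(x_r-1)$. Hence $a\le x_r\le b$.

**The bucket is a clipped copy of $X$.** Let $\phi$ denote clipping to $[a,b]$, and put $u=\sum_{j<2i}|B_j|-g_{2i}$. The padded bucket reads $a$ up to position $g_{2i}$, then lists the points of $X$ in $[a,b)$, and reads $b$ afterwards. Its entry at every position $j\in\mathbb Z$ is therefore $\phi(x_{j+u})$. In the indexing of $X$, the requested position is

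$$p+u=qn+8\tau i-(g_1+\dots+g_{2i})=qn-\xi_{2i}. \tag{4}$$

**Clipping does no harm.** From $a\le x_r\le b$ and distinctness we get $r-1-u\in[0,cnt_{2i}]$. By (4), $p$ is within $|\xi_{2i}|+1$ of this integer. It remains so after being clipped to $[0,cnt_{2i}]$ and rounded down. Let $\Delta$ be the final shift, and put $t=h_{\varepsilon_3}+|\Delta|+|\xi_{2i}|+2$. The estimate $v$ then satisfies

$$x_{r-t}\le\phi(x_{r-t})\le v\le\phi(x_{r+t})\le x_{r+t},$$

where the outer inequalities hold because $x_r\in[a,b]$. Now (2) gives the stated bound.

For an active adversary that does not cause a halt, the clipping ranges replace the third event. They give $|\xi_{2i}|\le2\tau$, and $|\Delta|\le\frac{24L}\varepsilon\ln\frac{2m}\delta$ in a call with budget $\varepsilon$. If $\delta\ge2\beta$, the inequality $h_{\varepsilon_1}+|\Delta|+1\le\alpha_1k$ still holds in Step 1, because $\frac{24L}{\varepsilon_1}\ln2>2$. The same argument applies, and $t$ has the claimed order. ∎

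### C.3 Proof of Theorem 6.2

One can select a given rank among $N$ items, and partition around it, with $O(N)$ comparisons [2]. Recursing on the middle requested rank selects $2m$ ranks with $O(NL)$ comparisons. Thus Step 2(a) costs $O(kL)$, as does the selection when $k\ge n$. Step 2(b) costs at most $n\lceil\log_2(2m+1)\rceil$.

It remains to bound the cells used in Step 2(c). Let $N(j)$ count the sample records among the $j$ smallest records. Hoeffding's inequality for sampling without replacement [11] gives

$$\Pr\big[|N(j)-kj/n|\ge s\big]\le2e^{-2s^2/k}\le\frac{\beta}{4m}.$$

Put $z=\lceil3sn/k\rceil$. For each window, apply this bound at those of $f-z,\ f,\ f',\ f'+z$ that lie in $[1,n]$. With probability at least $1-\beta$, none of the deviations occurs.

In that case, if $f-z\ge1$, then $N(f-z)<\lfloor kf/n-s\rfloor<N(f)$, so some splitter has rank in $(f-z,f)$. Likewise, if $f'+z\le n$, some splitter has rank in $(f',f'+z]$. The cells that meet $W_i$ therefore hold at most $|W_i|+2z$ records. Since $k^3\ge(nm)^2\ln(2/\beta)$, we have $mz=O(m+kL)$.

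Selecting and sorting the windows thus costs $O(kL+m(w+h)\log n)$. Step 3 costs $O(m(R+w+h))$, which is within this bound because $R=O(w+Lh)$ and $m\le n$. ∎
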